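# Only Constants Matter: The Exchange Rate Between Chosen and Random Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning aims to save labels by choosing which inputs to label. For logistic regression on a sphere, Mussmann & Dasgupta (2022) found that the saving is a constant factor governed by the Bayes error, and they suggested that constant gains are the usual situation. We establish this picture for neural networks of any fixed architecture, without assuming smoothness or identifiability. Our results are simulations, so they apply to every learner and every loss.

In any Lipschitz model definable in an o-minimal structure, $O(n)$ random labels can imitate $n$ adaptive queries. In the other direction we find the exact price. Manufacturing $N$ random labels takes $\rho N$ queries to first order, where $\rho$ is the value of a semidefinite program. For networks with a sigmoid output, $\rho$ is at most an architecture constant times the Bayes error, maximized over the output bias. Finally, the Lipschitz condition is the dividing line: every subanalytic label distribution that violates it gives rise to a problem with a polynomial gain.

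## 1. Introduction

A learner can obtain labels at random inputs or at inputs of its own choosing. The basic question of active learning is how the values of these two resources compare. Sometimes choosing improves the rate of convergence, as in binary search. Sometimes it improves only a constant.

Mussmann & Dasgupta (2022) showed that logistic regression on a sphere is of the second kind. Both sampling methods have excess error $\Theta(1/n)$, and the constants differ by about the Bayes error $\mathrm{err}^*$. They offered this as evidence about most practical problems. However, their lower bounds cannot settle the matter for a richer model, where random sampling might slow down while active learning does not. In this work, we settle it for all *tame* Lipschitz models, a class that contains the standard network architectures.

Optimal learning rules for such models are not known, so we compare the resources directly. We ask how many labels of one kind are needed to reproduce, in total variation, what can be done with the other kind.

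*Table 1. The cost of imitating one kind of label with the other. The first three rows concern tame Lipschitz models. For networks, Theorem 4.2 places $\rho$ between $2\,\mathrm{err}^*$ and $C\,\overline{\mathrm{err}}$, where $\overline{\mathrm{err}}$ is the Bayes error maximized over the output bias.*

| Sampling | Imitates | Result type | Labels |
|---|---|---|---|
| Adaptive | $N$ random labels | Impossibility | $cN$ fail if $c<\rho$ |
| Adaptive | $N$ random labels | Algorithm | $cN$ suffice if $c>\rho$ |
| Random | $n$ queries | Algorithm | $O(n)$ suffice |
| Random | $n$ queries, non-Lipschitz case | Impossibility | $n^{1+\Omega(1)}$ needed |

Table 1 lists the results. The algorithms work at every weight vector, including those with dead, duplicated or redundant units. The impossibility results hold almost everywhere, which is the most one can ask, since any single instance can be hard-coded. Throughout, the instance is fixed while the number of labels grows.

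The proofs have three ingredients. A bounded variation argument shows that a tame family that is Lipschitz in its input is piecewise Lipschitz in its parameters. A rejection step turns an estimate into a synthetic sample whose estimation noise is indistinguishable from sampling noise. A preparation theorem shows that the information about any parameter is concentrated in boundedly many unit ranges of the logit, which is where the Bayes error enters.

Our contributions are the following:

- A proof that active learning gains only a constant factor in every tame Lipschitz model, with a converse for non-Lipschitz label distributions.
- The exact rate at which queries can be exchanged for random labels, attained with two batches.
- A Bayes error law for this rate that holds for networks of any depth and transfers to every passive learner.

Section 2 covers earlier work and Section 3 defines the setting. Section 4 states the results, and Section 5 gives examples. Sections 6 and 7 discuss limitations and conclude. The proofs are in the appendix.

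## 2. Related work

Without noise, active learning improves the asymptotic label complexity of any passive learner on every nontrivial instance of a VC class (Balcan et al., 2010; Hanneke, 2012). We borrow the instance-wise, black-box viewpoint of these papers and reach the opposite conclusion for Lipschitz noise.

With noise, most results are minimax. They include polynomial gains under Tsybakov conditions (Castro & Nowak, 2008; Hanneke & Yang, 2015), also with networks as the learner (Zhu & Nowak, 2022). They also include a gain by a factor of the best-in-class error in the agnostic setting (Hanneke, 2025). The hard instances in these results change with the number of labels.

The inverse relation between error and data efficiency was identified by Mussmann & Liang (2018) and proved on the sphere by Mussmann & Dasgupta (2022), in both cases for linear logistic regression. Fisher information ratios describe the gains for likelihood estimation in smooth, identifiable models (Zhang & Oles, 2000; Chaudhuri et al., 2015). Networks violate these assumptions (Fukumizu, 2000; Watanabe, 2009).

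Our notion of simulation is that of Le Cam (1986). Gaussian experiments are ordered by their information matrices (Hansen & Torgersen, 1974), which suggests the formula for $\rho$ in smooth models. Our rejection step is related in spirit to sample amplification (Axelrod et al., 2020) and approximate co-sufficient sampling (Barber & Janson, 2022).

Tameness has been used to bound the sample complexity of networks (Kratsios et al., 2026). Walsberg (2015) describes the topology of definable function families, and our Lemma A.1 is a relative of Verdier regularity (Loi, 1998). Pointwise rates can be much faster than minimax rates in singular models (Heinrich & Kahn, 2018). This distinction matters here, because uniform approximation of ReLU networks from samples is intractable in the worst case (Berner et al., 2023).

Relative to this literature, two aspects are new:

- We compare the two sampling methods for all learners and losses at once, in both directions, for models with kinks and singular parameters.
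- We identify the property that decides whether the gain is bounded, and we tie the optimal constant to the Bayes error for nonlinear models.

## 3. Setting

The input space $\mathcal X$ is the unit sphere in $\mathbb R^d$, with $d\ge2$. The input distribution $P$ is known, and its density is bounded above and away from zero. Labels lie in $\{0,1\}$, and $\eta(x)=\Pr(Y=1\mid x)$. The Bayes error is $\mathrm{err}^*=\mathbb E\min(\eta,1-\eta)$. We write $\sigma(u)=1/(1+e^{-u})$ and $\psi=\sigma(1-\sigma)$.

A *random label* is a pair $(X,Y)$ with $X\sim P$. The law of $N$ independent random labels is $P_\eta^N$. A *query* at $x$ returns a fresh Bernoulli$(\eta(x))$ variable. An $n$-query algorithm is randomized, makes at most $n$ adaptively chosen queries, and returns any output. Pool-based and streaming learners are special cases.

We measure label probabilities on the variance-stabilizing scale
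$$\varphi=\arccos(1-2\eta)\in[0,\pi].$$
On this scale $\sqrt\eta=\sin(\varphi/2)$ and $\sqrt{1-\eta}=\cos(\varphi/2)$. If $\eta=\sigma(f)$, then $d\varphi/df=\sqrt{\psi(f)}$.

Fix an o-minimal structure on the real field that contains the exponential and all restricted analytic functions (van den Dries, 1998). The Pfaffian closure of the restricted analytic functions is one choice (Speissegger, 1999). A *tame model* is a definable family $(\eta_w)_{w\in\mathcal W}$ with $\mathcal W\subset\mathbb R^p$. It is *Lipschitz* if each $\varphi_w$ is a Lipschitz function of $x$. No continuity in $w$ is assumed.

For example, $\sigma(f_w)$ is a tame Lipschitz model whenever $f_w$ is a fixed network built from affine maps, ReLU, max-pooling, tanh, GELU, softmax attention and regularized layer normalization.

Two results use the smaller structure of globally subanalytic sets, which we call *subanalytic*. ReLU networks with unrestricted weights form subanalytic families. So do all the networks above when the hidden weights range over a bounded box and the last affine layer is unrestricted.

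## 4. Results

We first describe the geometry of a tame model and define the exchange rate. We then give the lower bounds, the algorithms and the upper bounds.

### 4.1. Strata

The set of functions computed by a network is not a manifold. The next lemma cuts it into finitely many pieces that behave like regular statistical models.

**Lemma 4.1.** *Let $(F_w)_{w\in\mathcal W}$ be a family of Lipschitz functions on $\mathcal X$, definable in any o-minimal structure on the real field. The set $\{F_w\}$ is a finite disjoint union of strata. Each stratum has an injective definable parametrization $\theta\mapsto F_\theta$ by an open set $U\subset\mathbb R^k$, $k\le p$, and the following hold.*

- **(S1)** *The map $\theta\mapsto F_\theta$ is locally Lipschitz for the supremum norm.*
- **(S2)** *The gradient $\nabla_\theta F_\theta(x)$ exists and is continuous on a definable open set $\Omega\subset U\times\mathcal X$. Every section $\Omega_\theta$ has full measure in $\mathcal X$.*
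- **(S3)** *For every $\theta$, the vectors $\nabla_\theta F_\theta(x)$ with $x\in\Omega_\theta$ span $\mathbb R^k$.*
- **(S4)** *Near Lebesgue-almost every $w$, the function $F_w$ stays in one stratum and $w\mapsto\theta$ is a $C^1$ submersion.*

For a tame Lipschitz model we fix such strata for $F=\varphi$. When $\eta=\sigma(f)$ with $f$ subanalytic, we use the subanalytic strata of $f$. These are also strata for $\varphi$, because $d\varphi/df$ is positive and continuous.

### 4.2. The exchange rate and the Bayes error

Suppose $\eta$ has coordinate $\theta$ in its stratum, and put $g(x)=\nabla_\theta\varphi_\theta(x)$. A *design* $\xi$ puts weights $\xi_i>0$ on finitely many points $x_i\in\Omega_\theta$. Its mass is $|\xi|=\sum_i\xi_i$. The information matrices of random sampling and of the design are
$$J=\mathbb E[g(X)g(X)^T],\qquad I_\xi=\sum_i\xi_i\,g(x_i)g(x_i)^T .$$
The *exchange rate* is
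$$\rho(\eta)=\inf\{|\xi|:I_\xi\succeq J\}=\sup_{A\succeq0,\ A\neq0}\ \frac{\mathbb E[g^TAg]}{\sup_{x\in\Omega_\theta}g(x)^TAg(x)}. \tag{1}$$
We set $\rho=0$ if $k=0$. The equality is proved in Appendix B, and it shows that $\rho\le1$. By (S4), for almost every weight vector one may compute the last expression from the ordinary gradient $\nabla_w\varphi_w$, using an essential supremum.

For $\eta=\sigma(f)$, the Bayes error is $\mathbb E\,\sigma(-|f|)$. Define
$$\overline{\mathrm{err}}=\sup_b\ \mathbb E\,\sigma(-|f-b|).$$

**Theorem 4.2.** *Let $\eta_w=\sigma(f_w)$, where $(f_w)$ is a subanalytic family of Lipschitz functions. There is a constant $C$, depending only on the family, such that at every $w$,*
$$\rho\le C\,\overline{\mathrm{err}} .$$
*Suppose also that the family is closed under adding constants. Then for every $w$ and all but finitely many $b$, the distribution $\sigma(f_w-b)$ has $\rho\ge2\,\mathrm{err}^*$.*

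The two errors coincide when $f(X)$ is symmetric and unimodal. If the density of $f(X)$ is at most $a_1$ everywhere and at least $a_0$ on $[-1,1]$, then $\overline{\mathrm{err}}\le3(a_1/a_0)\,\mathrm{err}^*$. The supremum over $b$ cannot be dropped: the model of constant logits has $\rho=1$ and arbitrarily small Bayes error.

### 4.3. Lower bounds

The first lower bound says that no amount of adaptivity beats the exchange rate. It covers algorithms that query exactly at the kinks of a network.

**Theorem 4.3.** *Fix a tame Lipschitz model and $c>0$. For each $N$, take any algorithm that makes at most $cN$ queries and outputs $N$ labeled points, and let $Q_{\eta,N}$ be the law of its output. In every stratum, almost every $\eta$ with $\mathrm{TV}(Q_{\eta,N},P^N_\eta)\to0$ satisfies $\rho(\eta)\le c$.*

By (S4), the conclusion also holds for Lebesgue-almost every weight vector.

The second lower bound says that random sampling falls polynomially behind once the Lipschitz condition fails. This happens even if a single angle is unknown.

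**Theorem 4.4.** *Let $\eta$ be subanalytic, and suppose that $\varphi$ is not almost everywhere equal to a Lipschitz function. Then there are a group of plane rotations $R_t$, an exponent $\gamma\in[0,1)$ and $t_0>0$ with the following property. In the model $\eta_t=\eta\circ R_t$, $|t|\le t_0$, there is an estimator $\hat t$ that uses*
$$n=O\big(N^{2\gamma/(1+\gamma)}\log^3N\big)$$
*queries and satisfies:*

1. *A sample of size $N$ drawn from $\eta_{\hat t}$ is within $o(1)$ of $P^N_{\eta_t}$ in total variation, uniformly in $t$.*
2. *Any procedure using $N$ random labels reproduces the law of $\hat t$ with vanishing error only on a null set of $t$.*

### 4.4. Algorithms for upper bounds

Both algorithms start from a countable list of compact sets of functions. Lemma F.1 uses random labels to find the first set in the list that contains $\eta$.

#### 4.4.1. Random sampling

The list consists of small closed balls in the strata. On each ball, the averages of $\eta$ over $k$ fixed caps of the sphere determine $\theta$ in a Lipschitz way. We select a ball and choose the member $\hat\eta$ that best matches the empirical averages. We then run the given active learner, answering its queries from $\hat\eta$.

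#### 4.4.2. Adaptive sampling

Fix a budget $cN$. The list now consists of closed balls $K$ that cover $\{\rho<c\}$. Each ball comes with a design $\xi$ such that $|\xi|<c$ and $I_\xi\succ J$ on the concentric ball $K'$ of twice the radius. Appendix G constructs this list.

It is not enough to estimate $\theta$ and then sample from the estimate. Such a sample is too dispersed, because it carries both estimation noise and sampling noise. We therefore reject samples that stray far from the estimate, removing exactly the variance that estimation adds. Below, $p^N_\theta$ is the likelihood of a sample of size $N$.

**Algorithm 1** Manufacturing $N$ random labels

1. Query $\lfloor\sqrt N\rfloor$ points drawn from $P$, and select a pair $(K,\xi)$.
2. Query each design point $x_i$ a total of $\lfloor\xi_iN\rfloor$ times. From the mean label $\bar Y_i$, set $\hat\varphi_i=\arccos(1-2\bar Y_i)$.
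3. Let $\hat\theta$ minimize $\sum_i\xi_i(\hat\varphi_i-\varphi_\theta(x_i))^2$ over $K'$. Set $\hat J=J(\hat\theta)$ and $\hat D=\hat J^{-1}-I_\xi(\hat\theta)^{-1}$.
4. Draw a synthetic sample $Z$ of size $N$ from $\eta_{\hat\theta}$. Set $\hat T=\hat J^{-1}S$, where
$$S_j=\log\frac{p^N_{\hat\theta+e_j/\sqrt N}(Z)}{p^N_{\hat\theta}(Z)}+\frac{\hat J_{jj}}2,\qquad j=1,\dots,k.$$
5. Return $Z$ with probability $\exp\big(-\tfrac12\hat T^T(\hat D^{-1}-\hat J)\hat T\big)$, taken as zero if $S$ is not finite. Otherwise go back to step 4.

If $k=0$, the algorithm samples from the single member of $K$. It returns an arbitrary sample if the budget would be exceeded, a step is undefined, or acceptance is impossible.

### 4.5. Upper bounds

**Theorem 4.5.** *For any countable union of tame Lipschitz models, there is an estimator $\hat\eta$ based on $N$ random labels with the following property. Every $\eta$ in the union has a constant $C(\eta)$ such that, for all $n$ and $N$ and every $n$-query algorithm $\mathcal A$,*
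$$\mathrm{TV}\big(\mathcal A\text{ run on }\hat\eta,\ \mathcal A\text{ run on }\eta\big)\le\sqrt{C(\eta)\,n/N}.$$
*For a model $\sigma(f_w)$ with $\mathcal W$ compact and $f$ real-analytic near $\mathcal W\times\mathcal X$, one constant works for all $w$.*

Thus a single passive procedure, which does not know the architecture, keeps within a constant factor of active learners that do.

**Theorem 4.6.** *Fix a tame Lipschitz model and $c>0$. Algorithm 1 makes at most $cN$ queries, in two batches. At every $\eta$ with $\rho(\eta)<c$, the total variation distance between its output and $P^N_\eta$ tends to zero.*

Together with Theorem 4.2, this turns any passive learner for a network into an active learner that uses an $O(\overline{\mathrm{err}})$ fraction of the labels and has asymptotically the same output distribution.

Finally, the $\Theta(1/n)$ rate of Mussmann & Dasgupta (2022) holds for every network.

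**Corollary 4.7.** *Let $(f_w)$ be a definable family of Lipschitz functions, and consider the model $\sigma(f_w-b)$. Fix any $w$ with $f_w$ nonconstant, and any sequence of $n$-query learners. For almost every $b$ in the range of $f_w$:*

1. *The classifier $\mathbf 1[\hat\eta\ge1/2]$ built from $n$ random labels has expected excess error $O(1/n)$.*
2. *The expected excess error of the active learners is not $o(1/n)$.*

## 5. Examples

**Logistic regression on the sphere.** Let $P$ be uniform and let $\eta=\sigma(w\cdot x)$ with known norm $\|w\|=\beta$. This is the model of Mussmann & Dasgupta (2022), with $\beta=Mr$.

In coordinates where $w=\beta e_1$, a top-dimensional stratum has $g(x)=\sqrt{\psi(\beta x_1)}\,(x_2,\dots,x_d)$. Equal weights on $e_2,\dots,e_d$ give an upper bound in (1), and $A=I$ gives a matching lower bound. Hence
$$\rho=4\,\mathbb E\big[\psi(\beta X_1)(1-X_1^2)\big]\le4\,\mathrm{err}^* .$$
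Querying on the decision boundary is therefore exactly optimal, in every dimension and at every noise level.

**Non-Lipschitz links.** Theorem 4.4 applies to a noiseless halfspace with $\gamma=0$, and recovers an exponential gain.

It also applies to the ramp obtained by clipping $\frac12+x_1$ to $[0,1]$. The ramp has the same Tsybakov exponent as logistic regression. However, $\varphi$ has a square-root cusp where the noise vanishes, so $\gamma=1/2$ and $\tilde O(N^{2/3})$ queries replace $N$ random labels. The Tsybakov exponent alone therefore does not decide whether the rate improves.

## 6. Discussion

For subanalytic label distributions, Theorems 4.4 and 4.5 leave no middle ground. If $\varphi$ is Lipschitz, the gain is bounded in every tame Lipschitz model containing it, including the model of all its rotations. If it is not, even after a change on a null set, then one unknown rotation angle already gives a polynomial gain. Improved rates come from searching for a jump or a cusp.

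The results also bear on the question of batching raised by Mussmann & Dasgupta (2022). For manufacturing random labels, two batches attain the optimal constant, and the first batch can have size $\sqrt N$.

There are several limitations.

- The algorithms are not claimed to be computationally efficient, and the constant in Theorem 4.2 is not explicit.
- Convergence in total variation transfers success probabilities. It does not by itself transfer expectations of order $1/N$, so Corollary 4.7 has its own proof.
- For deep ReLU networks, $C(\eta)$ cannot be uniform in the weights. A narrow spike at a known location is visible to queries and invisible to a sample of any given size.
- We determine the exact constant in only one direction. The best $C(\eta)$ in Theorem 4.5 remains open.

## 7. Conclusion

In every tame Lipschitz model, chosen and random labels can be exchanged for one another at constant rates. The price of a random label is exactly $\rho$ queries, and for neural networks this price is controlled by the Bayes error. The behavior found for logistic regression on a sphere thus persists in models of any depth, and it ends where the label distribution stops being Lipschitz.

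# Appendix

Section A constructs the strata, and Section B relates the exchange rate to the Bayes error. Section C collects information inequalities. Sections D and E prove the lower bounds, and Sections F and G prove the upper bounds. Constants $C$ and $c_0>0$ may change from line to line. All minimizers are chosen measurably.

## A. Tame geometry lemmas

We use the following standard facts (van den Dries, 1998; van den Dries & Miller, 1996).

- Suprema, limits and derivatives of definable functions are definable. Elements of definable sets, and representatives of definable equivalence relations, can be chosen definably.
- A definable set is a finite union of cells, and each cell projects bijectively onto an open subset of some $\mathbb R^k$. A definable subset of $\mathbb R^k$ with empty interior has a closure of dimension less than $k$, and is null.
- A definable function is $C^1$ off a set of lower dimension. The critical values of a definable $C^1$ map into $\mathbb R^k$ have dimension less than $k$.
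- In a definable family of functions of one variable, each member is $C^1$ and monotone between boundedly many break points.

### A.1. From the input to the parameter

**Lemma A.1.** *Let $(F_\theta)_{\theta\in U}$ be a definable family of Lipschitz functions on $\mathcal X$, with $U\subset\mathbb R^k$ open and nonempty. Then $\theta\mapsto F_\theta$ is Lipschitz for the supremum norm on some open box.*

*Proof.* The supremum norm and the Lipschitz constant of $F_\theta$ are definable functions of $\theta$. After shrinking $U$, both are at most some $M$. For $e\in\{\pm e_1,\dots,\pm e_k\}$, the limit
$$s_e(\theta)=\lim_{h\downarrow0}\|F_{\theta+he}-F_\theta\|_\infty/h\ \in[0,\infty]$$
exists by piecewise monotonicity. We claim that $\{s_e=\infty\}$ has empty interior.

Otherwise this set contains a segment $\{\theta_0+te:0\le t\le3a\}$. Write $F_t$ for the corresponding functions. For $0<h<a$ and $t\in[0,2a]$, choose definably a point $x_h(t)$ that maximizes $|F_{t+h}-F_t|$. Put $G_h(t)=F_t(x_h(t))$. For $t\le a$,
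$$\|F_{t+h}-F_t\|_\infty\le|G_h(t+h)-G_h(t)|+M\,|x_h(t+h)-x_h(t)|.$$

The function $G_h$ and the coordinates of $x_h$ are bounded and have boundedly many monotone pieces. Their total variations are therefore bounded independently of $h$. A function $u$ of total variation $V$ satisfies $\int_0^a|u(t+h)-u(t)|\,dt\le hV$. Hence
$$\int_0^a\frac{\|F_{t+h}-F_t\|_\infty}{h}\,dt\le C .$$
By Fatou's lemma this contradicts $s_e=\infty$ on the segment, which proves the claim.

So all the $s_e$ are finite on some box, and bounded by a constant $C$ on a smaller box. Along each axis-parallel segment in that box, the curve $F_\theta$ has one-sided speeds at most $C$ at every point, so it is $C$-Lipschitz. Changing one coordinate at a time completes the proof. ∎

### A.2. Proof of Lemma 4.1

We first record a consequence of (S1) and (S2).

**Integration principle.** By Fubini's theorem, for almost every $x$ we have $(\theta,x)\in\Omega$ for almost every $\theta$. For such $x$, the function $\theta\mapsto F_\theta(x)$ is locally Lipschitz. So a derivative bound that holds on $\Omega$, over an open convex set of parameters, integrates to a bound on differences of values. That bound extends to every $x$ by continuity.

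Choose definably one representative $w$ for each function, and induct on the dimension of the set of representatives. Split this set into cells, and identify each cell with an open set $U\subset\mathbb R^k$. It suffices to establish the properties after removing from $U$ a closed definable set of dimension less than $k$, since the induction handles what was removed. Each property is a definable condition on $\theta$, so we need only show that it cannot fail throughout an open set.

For (S1), this is Lemma A.1.

For (S2), let $\Omega$ be the set of points near which $F$ is $C^1$. Its complement has dimension less than $k+d-1$. Off a set of $\theta$ of dimension less than $k$, the sections of the complement therefore have dimension less than $d-1$, and are null.

For (S3), suppose that the span has a fixed dimension $r<k$ on an open set where (S1) and (S2) hold. At one of its points, choose $x_1,\dots,x_r\in\Omega_\theta$ with independent gradients. For nearby parameters these gradients remain independent, so they span all the others. Complete $F_\theta(x_1),\dots,F_\theta(x_r)$ to a system of $C^1$ coordinates on a box, and let $s$ be one of the added coordinates. Then $\partial_sF=0$ on $\Omega$. By the integration principle, $F_\theta$ does not depend on $s$. This contradicts injectivity.

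For (S4), consider the definable map $w\mapsto\theta$ on the weights whose functions lie in $U$. Off a null set, each such weight is an interior point near which the map is $C^1$. Remove from $U$ the closure of the critical values. ∎

## B. The exchange rate and the Bayes error

### B.1. Proof of the equality in (1)

By (S1), $g$ is bounded. By (S2), (S3) and the full support of $P$, we have $J\succ0$. The set $\mathcal S=\{A\succeq0:\operatorname{tr}(AJ)=1\}$ is thus compact and convex. The largest $t$ with $I_\xi\succeq tJ$ is $\min_{A\in\mathcal S}\operatorname{tr}(AI_\xi)$. The minimax theorem gives
$$\frac1\rho=\sup_{|\xi|=1}\ \min_{A\in\mathcal S}\operatorname{tr}(AI_\xi)=\min_{A\in\mathcal S}\ \sup_{x\in\Omega_\theta}g(x)^TAg(x).\qquad∎$$

### B.2. Concentration of information

**Lemma B.1.** *Let $G_z(u)\ge0$ be a subanalytic function of $(z,u)$, with $u\in\mathbb R$. There is a constant $C$ such that for every $z$,*
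$$\sum_{j\in\mathbb Z}\ \sup_{u\in[j,j+1)}\psi(u)G_z(u)\le C\sup_{u\in\mathbb R}\psi(u)G_z(u).$$

*Proof.* We use the preparation theorem (Lion & Rolin, 1997; van den Dries & Speissegger, 2002). It states that the domain is a finite union of cells, on each of which
$$G_z(u)=a(z)\,|u-u_0(z)|^\lambda\,E(z,u),\qquad \tfrac12\le E\le2,\qquad u\ne u_0(z).$$
The rational exponent $\lambda$ depends only on the cell. For fixed $z$, each cell meets the $u$-axis in an interval.

Since $e^{-|u|}/4\le\psi(u)\le e^{-|u|}$, it suffices to prove the inequality for $v(u)=e^{-|u|}|u-u_0|^\lambda$ restricted to an arbitrary interval, with a constant depending only on $\lambda$.

Cut the interval at $0$ and at $u_0\pm2|\lambda|$, giving at most four parts. A part within distance $2|\lambda|$ of $u_0$ meets at most $4|\lambda|+2$ unit intervals. On any other part,
$$(\log v)'=-\operatorname{sign}(u)+\frac{\lambda}{u-u_0}$$
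has constant sign and modulus at least $1/2$. There the suprema over successive unit intervals are dominated by a geometric series, and their sum is at most $4\sup v$. ∎

### B.3. Proof of Theorem 4.2

Fix one of the finitely many strata. For $A\succeq0$, put $q(x)=\nabla_\theta f_\theta(x)^TA\,\nabla_\theta f_\theta(x)$, so that $g^TAg=\psi(f_\theta)\,q$. Define
$$G_{\theta,A}(u)=\sup\{q(x):x\in\Omega_\theta,\ f_\theta(x)=u\},$$
with the value $0$ for an empty set. This function is finite, and it is subanalytic in $(\theta,A,u)$.

Taking $b=j+1/2$ in the definition of $\overline{\mathrm{err}}$ shows that $\Pr(f_\theta\in[j,j+1))\le\overline{\mathrm{err}}/\sigma(-1/2)$. Lemma B.1 now gives
$$\mathbb E[g^TAg]\le\frac{\overline{\mathrm{err}}}{\sigma(-1/2)}\sum_j\sup_{[j,j+1)}\psi\,G_{\theta,A}\le C\,\overline{\mathrm{err}}\ \sup_{\Omega_\theta}g^TAg .$$
The constant does not depend on $\theta$, $A$ or $P$. The upper bound follows from (1).

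For the lower bound, fix $w$. Near all but finitely many $b$, the function $f_w-b$ stays in one stratum and its coordinate $\theta(b)$ is $C^1$. Differentiating $f_{\theta(b)}=f_w-b$ gives $\nabla_\theta f\cdot\theta'(b)=-1$ on $\Omega_{\theta(b)}$. With $A=\theta'(b)\theta'(b)^T$ we get $g^TAg=\eta(1-\eta)\le1/4$. Hence $\rho\ge4\,\mathbb E[\eta(1-\eta)]\ge2\,\mathrm{err}^*$. ∎

## C. Information lemmas

Once its random seed is fixed, an $n$-query algorithm is a finite binary tree. The square root of the probability of a leaf is a product of factors $\sin(\varphi(x)/2)$ and $\cos(\varphi(x)/2)$.

**Lemma C.1.** *The outputs of an $n$-query algorithm on $\eta$ and on $\eta'$ are within $\frac12\sqrt n\,\|\varphi-\varphi'\|_\infty$ in total variation. Also,*
$$\mathrm{TV}(P_\eta^N,P_{\eta'}^N)\le\tfrac12\sqrt N\,\|\varphi-\varphi'\|_{L^2(P)}.$$

*Proof.* The Hellinger affinity of the two label laws at $x$ is $\cos((\varphi(x)-\varphi'(x))/2)$. Let $\varepsilon=\|\varphi-\varphi'\|_\infty$. By induction on the depth, the affinity of the leaf distributions is at least $\cos^n(\varepsilon/2)$.

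Two laws of affinity $a$ satisfy $\mathrm{TV}^2\le1-a^2$, and $1-\cos^{2n}(\varepsilon/2)\le n\varepsilon^2/4$. Averaging over the seed proves the first claim. The second follows in the same way, since one random label has affinity at least $1-\|\varphi-\varphi'\|^2_{L^2(P)}/8$. ∎

The next lemma is a form of the van Trees inequality (Gill & Levit, 1995).

**Lemma C.2.** *Suppose $\|\varphi_h-\varphi_{h'}\|_\infty\le\ell|h-h'|$ on an open ball of $\mathbb R^k$. Draw $h$ from a density $\kappa^2$, where $\kappa$ is smooth and compactly supported in the ball. Let $Z$ be the output of an $n$-query algorithm on $\varphi_h$. If $u(Z,h)\in\mathbb R^k$ is bounded, with bounded continuous derivatives in $h$, then*
$$|\mathbb E\operatorname{div}_hu|\le(\mathbb E|u|^2)^{1/2}\big(\ell\sqrt n+2\|\nabla\kappa\|_2\big).$$

*Proof.* Fix the seed, and let $s_\tau(h)$ be the square root of the probability of reaching node $\tau$. These functions are Lipschitz, hence differentiable almost everywhere. If $\tau$ queries $x$, its two children satisfy
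$$|\nabla s_{\tau0}|^2+|\nabla s_{\tau1}|^2=|\nabla s_\tau|^2+\tfrac14s_\tau^2\,|\nabla_h\varphi_h(x)|^2 .$$
Summing down the tree gives $\sum_{\text{leaves}}|\nabla s_\tau|^2\le n\ell^2/4$. Integration by parts gives
$$\mathbb E\operatorname{div}_hu=-2\sum_{\text{leaves}}\int\kappa s_\tau\ u\cdot(\kappa\nabla s_\tau+s_\tau\nabla\kappa)\,dh .$$
Apply the Cauchy–Schwarz inequality to each of the two terms. Then average over the seed using Jensen's inequality. ∎

**Lemma C.3.** *Let $(\mu_{t,n})$ be laws indexed measurably by $t$ in an interval, and let $r_n\to0$. Suppose that $\mathrm{TV}(\mu_{t,n},\mu_{t+3r_n,n})\le1/2$ for all $t$ and all large $n$. Then for any estimator $\hat t$, the set of $t$ with $\mu_{t,n}(|\hat t-t|\le r_n)\to1$ is null.*

*Proof.* Otherwise, by Egorov's theorem, the convergence is uniform on a set of positive measure. For large $n$, that set contains a pair $t,t+3r_n$, by Steinhaus's theorem. The two success events are disjoint, and each has probability tending to one under its own law. This contradicts the total variation bound. ∎

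**Lemma C.4.** *On a stratum, $J(\theta)$ is continuous. For each $\theta$ there is a statistic $\Delta_N$ of $N$ random labels such that, whenever $h_N\to h$,*
$$\log\frac{p^N_{\theta+h_N/\sqrt N}}{p^N_\theta}=h^T\Delta_N-\tfrac12h^TJh+o_P(1)$$
*under $\theta$. The two sequences of laws are mutually contiguous, and $\Delta_N\Rightarrow\mathcal N(Jh,J)$ under $\theta+h_N/\sqrt N$.*

*Proof.* Continuity follows from (S1), (S2) and dominated convergence. For the same reasons, $\theta\mapsto(\sin(\varphi_\theta/2),\cos(\varphi_\theta/2))$ is differentiable in $L^2(P)$. Where $\varphi_\theta(x)\in\{0,\pi\}$, the gradient vanishes, because these values are extreme.

So the model is differentiable in quadratic mean with information $J$. The remaining claims are the local asymptotic normality of such models and Le Cam's lemmas (van der Vaart, 1998, Theorem 7.2 and Chapter 6). ∎

## D. Adaptive lower bound

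*Proof of Theorem 4.3.* Write $H(\theta,A)=\sup_{\Omega_\theta}g^TAg$. Suppose that, on a set of $\theta$ of positive measure, the error tends to zero and $\rho>c$.

By (1) and continuity in $A$, each such $\theta$ admits a rational matrix $A\succ0$ and a rational number $s$ with
$$H(\theta,A)<s,\qquad\operatorname{tr}(AJ(\theta))>cs. \tag{2}$$
One pair $(A,s)$ works on a set of positive measure. By Egorov's theorem, the error tends to zero uniformly on a subset $E$ of positive measure. The function $H(\cdot,A)$ is definable, so it is continuous almost everywhere. Choose a density point $\theta_0\in E$ at which it is continuous.

Draw $h$ from a density $\kappa^2$ as in Lemma C.2, and set $\theta_h=\theta_0+A^{1/2}h/\sqrt N$. For large $N$ we have $|\nabla_h\varphi_{\theta_h}(x)|^2\le s/N$ on $\Omega$, for all $h$ in a ball containing the support of $\kappa$. By the integration principle, Lemma C.2 applies with $\ell=\sqrt{s/N}$.

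Let $\Delta_N$ be the statistic of Lemma C.4 at $\theta_0$, and put
$$J'=A^{1/2}J(\theta_0)A^{1/2},\qquad G_N=A^{1/2}\Delta_N(Z)-J'h .$$
If $Z$ is a true sample from $\theta_h$, then $G_N\Rightarrow\mathcal N(0,J')$. Since $\theta_0$ is a density point, $\Pr(\theta_h\in E)\to1$. So the same limit holds when $Z$ is the output of the algorithm.

Apply Lemma C.2 with $u_j=R\tanh((G_N)_j/R)$, for which
$$\operatorname{div}_hu=-\sum_jJ'_{jj}\operatorname{sech}^2((G_N)_j/R).$$
Letting $N\to\infty$ and then $R\to\infty$ gives
$$\operatorname{tr}J'\le\sqrt{\operatorname{tr}J'}\,\big(\sqrt{cs}+2\|\nabla\kappa\|_2\big).$$
Dilating the prior makes $\|\nabla\kappa\|_2$ arbitrarily small. Hence $\operatorname{tr}(AJ(\theta_0))\le cs$, contradicting (2). ∎

## E. Random sampling lower bound

*Proof of Theorem 4.4.* Let $R_s$ be the rotation by angle $s$ in a coordinate plane, and put $u_x(s)=\varphi(R_sx)$. For $s$ in a bounded interval, these functions form a subanalytic family. They are therefore piecewise $C^1$, with uniformly bounded variation. Say that $u_x$ *jumps* if its one-sided limits differ at some point.

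Suppose that, for every coordinate plane, no $u_x$ jumps and the derivatives $u_x'$ are uniformly bounded. Then $\|\varphi\circ R_s-\varphi\|_{L^\infty}\le C|s|$. The rotation fields span every tangent space, so $\varphi$ has a bounded weak gradient. It is then almost everywhere equal to a Lipschitz function, contrary to assumption. We may therefore fix a plane for which one of two cases holds.

*Case 1: some $u_x$ jumps.* Set $\gamma=0$.

*Case 2: no $u_x$ jumps, and the derivatives are unbounded.* Let $L(M)$ be the supremum of the lengths of intervals on which some $u_x$ is $C^1$ with $|u_x'|>M$. For $M\ge1$ this function is subanalytic, and $0<L(M)\le\pi/M$. By Puiseux expansion, $L(M)\sim c_0M^{-a}$ as $M\to\infty$, for some $a\ge1$. Set $\gamma=1-1/a$.

We claim that for all small $r>0$:

- **(A)** For some $x$, the values of $u_x$ on $[r,3r]$ and on $[-3r,-r]$ lie on opposite sides of an interval of length $c_0r^\gamma$.
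- **(B)** $\|\varphi\circ R_r-\varphi\|_{L^2}^2\le Cr^{1+\gamma}$ for the uniform measure.

For (A) in Case 1, rotate $x$ so that the jump is at $s=0$. In Case 2, choose $M$ of order $r^{-1/a}$ with $L(M)>6r$, and center a corresponding interval at zero. The gap is at least $2rM$.

For (B), bounded variation along the circles gives $\|\varphi\circ R_r-\varphi\|_{L^1}\le Cr$. It remains to bound the essential supremum by $Cr^\gamma$. This is trivial if $\gamma=0$.

If $\gamma>0$, each $u_x$ agrees with an absolutely continuous function off finitely many points per period. The set $\{|u_x'|>M\}$ consists of boundedly many intervals per period, so its measure is at most $CM^{-a}$ for $M\ge1$. Over any interval of length $r$,
$$\int|u_x'|\le r+\int_1^\infty\min(r,CM^{-a})\,dM\le Cr^{\gamma}.$$
This proves (B).

**The estimator.** Put $r_N=(N\log N)^{-1/(1+\gamma)}$, and choose $t_0$ small enough for (A) and (B) to apply. Maintain an interval $[m-3r,m+3r]$, starting from $[-t_0,t_0]$. Take $x$ from (A) and query $R_{-m}x$, where the true value of $\varphi$ is $u_x(t-m)$.

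Apply the likelihood ratio test between the two endpoints of the gap in (A). By monotonicity of the binomial family and the affinity formula, $Cr^{-2\gamma}\log N$ queries distinguish $t-m\in[r,3r]$ from $t-m\in[-3r,-r]$ with error at most $1/N$. Discard the rejected outer third of the interval, and repeat until $3r\le r_N$.

This takes $O(\log N)$ steps and the stated number of queries. The final midpoint $\hat t$ satisfies $|\hat t-t|\le r_N$ with probability $1-o(1)$, uniformly in $t$.

By (B), Lemma C.1 and the bounded density of $P$, any two parameters within $3r_N$ of each other give samples of size $N$ at total variation distance $O(1/\sqrt{\log N})$. This proves the first claim.

A procedure that reproduces the law of $\hat t$ with vanishing error locates $t$ to within $r_N$ with probability tending to one. The second claim therefore follows from Lemma C.3. ∎

## F. Random sampling upper bound

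### F.1. Selecting a compact set

The following argument is in the spirit of Dembo & Peres (1994).

**Lemma F.1.** *Let $K_1,K_2,\dots$ be sets of continuous functions $\mathcal X\to[0,1]$, each compact in the supremum norm. There is a rule based on $m$ random labels that, for every $\eta\in\bigcup_jK_j$, returns the first $j$ with $\eta\in K_j$ except with probability $O(m^{-2})$.*

*Proof.* Let $B_1,B_2,\dots$ be a countable base of open caps, and define
$$\delta_m(\eta')=\sum_l2^{-l}\Big|\frac1m\sum_{i=1}^mY_i\mathbf 1[X_i\in B_l]-\int_{B_l}\eta'\,dP\Big| .$$
Return the first $j$ with $\min_{K_j}\delta_m\le m^{-1/4}$, or $1$ if there is none.

Minkowski's inequality gives $\mathbb E\,\delta_m(\eta)^8\le Cm^{-4}$. So $\delta_m(\eta)\le m^{-1/4}$ except with probability $O(m^{-2})$, and on this event the correct index qualifies.

The function $\eta'\mapsto\sum_l2^{-l}|\int_{B_l}(\eta'-\eta)\,dP|$ is continuous and positive on the compact union of the earlier sets. It is therefore bounded below there. By the triangle inequality, no earlier index qualifies on the same event once $m$ is large. ∎

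### F.2. Proof of Theorem 4.5

Fix $\theta_0$ in a stratum. By (S3), choose $x_1,\dots,x_k\in\Omega_{\theta_0}$ with independent gradients $g(x_i)$. Since $g(x_i)\neq0$, we have $0<\varphi_{\theta_0}(x_i)<\pi$. So the vectors $\nabla_\theta\eta(x_i)=\frac12\sin\varphi(x_i)\,g(x_i)$ are also independent.

For small caps $B_i$ around $x_i$, define
$$\mu(\theta)=\big(\mathbb E[\eta_\theta(X)\mid X\in B_i]\big)_{i\le k}.$$
By (S2), on a small closed ball $K$ around $\theta_0$, the Jacobian of $\mu$ is uniformly close to one invertible matrix. Together with (S1), this gives
$$\|\varphi_\theta-\varphi_{\theta'}\|_\infty\le C\,|\mu(\theta)-\mu(\theta')|\qquad(\theta,\theta'\in K). \tag{3}$$

Countably many such balls cover all strata of all the models. Select one by Lemma F.1. Put
$$\hat\mu_i=\frac1{NP(B_i)}\sum_{l=1}^NY_l\mathbf 1[X_l\in B_i],$$
and let $\hat\eta$ be the member of the selected ball that minimizes $|\mu(\theta)-\hat\mu|$.

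When the selection is correct, (3) gives $\|\hat\varphi-\varphi\|_\infty\le2C|\hat\mu-\mu(\theta)|$. Otherwise the error is at most $\pi$. Hence, for all $N$,
$$\mathbb E\|\hat\varphi-\varphi\|_\infty^2\le C(\eta)/N. \tag{4}$$
The first claim follows from Lemma C.1, applied conditionally on the sample.

**The analytic case.** Here we prove (3) on all of $\mathcal W$ at once. The Noetherian argument is familiar from singular learning theory (Watanabe, 2009).

For each cap $B$, let $\nu_B(w,w')=\mathbb E[\eta_w-\eta_{w'}\mid X\in B]$. These functions extend holomorphically, with a common bound, to a fixed complex neighborhood of $\mathcal W^2$. At any point of $\mathcal W^2$, their germs generate an ideal in the Noetherian ring of convergent power series. So finitely many of them, say $\nu_{B_1},\dots,\nu_{B_s}$, generate that ideal.

We use Cartan's theorem (Gunning & Rossi, 1965, Section II.D). It provides an arbitrarily small closed polydisc around the point and a constant $C$ with the following property. Every function $F$ that is holomorphic near the polydisc, and whose germ lies in the ideal, equals $\sum_ia_i\nu_{B_i}$ on the polydisc, with $\sup|a_i|\le C\sup|F|$.

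Thus $|\nu_B|\le C\sum_i|\nu_{B_i}|$ on the polydisc, uniformly in $B$. Shrinking $B$ to a point gives the same bound for $\|\eta_w-\eta_{w'}\|_\infty$. Finitely many polydiscs cover $\mathcal W^2$, and $\eta_w$ is bounded away from $0$ and $1$. So (3) holds on all of $\mathcal W$ with one finite collection of caps. Matching these averages over $\mathcal W$ gives (4) with a uniform constant. ∎

### F.3. Proof of Corollary 4.7

**Upper bound.** The distribution function of $f_w(X)$ is differentiable at almost every $b$. For such $b$, we have $\Pr(|\eta-\frac12|\le t)\le Ct$ for all $t>0$.

Let $\varepsilon=\|\hat\eta-\eta\|_\infty\le\frac12\|\hat\varphi-\varphi\|_\infty$. The plug-in classifier differs from the Bayes classifier only where $|\eta-\frac12|\le\varepsilon$. Its excess error is therefore at most $2\varepsilon\cdot C\varepsilon$, and (4) applies.

**Lower bound.** Restrict $b$ to a compact interval in the interior of the range of $f_w$. Let $\mathcal E_b(\chi)$ denote the excess error of a classifier $\chi$ at bias $b$.

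For $b<b'$, consider the inputs whose value $f_w(x)$ lies in the middle third of $[b,b']$. Since $f_w$ is Lipschitz, the isoperimetric inequality on the sphere gives this set probability at least $c_0(b'-b)$. On this set the two Bayes classifiers disagree, and $|2\eta-1|\ge c_0(b'-b)$ for both biases. Hence every classifier satisfies
$$\mathcal E_b(\chi)+\mathcal E_{b'}(\chi)\ge c_0(b'-b)^2 .$$

Given the learner's output $\hat\chi$, let $\hat b$ minimize $\mathcal E_b(\hat\chi)$ over the interval. Then $c_0(\hat b-b)^2\le2\mathcal E_b(\hat\chi)$. Put $r_n=1/(2\sqrt n)$. If the expected excess error at $b$ is $o(1/n)$, then $|\hat b-b|\le r_n$ with probability tending to one.

Since $|\partial_b\varphi|\le1/2$, Lemma C.1 bounds the total variation distance between the outputs at $b$ and $b+3r_n$ by $3/8$. By Lemma C.3, the set of such $b$ is null. ∎

## G. Adaptive upper bound

*Proof of Theorem 4.6.*

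### G.1. The list of designs

Suppose $\rho(\theta_0)<c$ and $k\ge1$. Scaling up a nearly optimal design gives $\xi$ with $|\xi|<c$ and $I_\xi(\theta_0)\succ J(\theta_0)$. Discard the design points with zero gradient, so that $0<\eta_{\theta_0}(x_i)<1$ at the remaining points.

By continuity and the inverse function theorem, there is a closed ball $K'$ around $\theta_0$ on which:

- every $x_i$ lies in $\Omega_\theta$, and $0<\eta_\theta(x_i)<1$;
- $I_\xi(\theta)\succ J(\theta)$;
- the map $\theta\mapsto(\varphi_\theta(x_i))_i$ is injective.

Let $K$ be the concentric ball of half the radius. Countably many such balls, together with the zero-dimensional strata, cover $\{\rho<c\}$. This is the list used by Algorithm 1.

Fix $\eta$ with $\rho(\eta)<c$. By Lemma F.1, step 1 selects the first ball containing $\eta$ with probability tending to one. The later labels are independent of this selection, so we may treat $(K,\xi)$ as fixed. The case $k=0$ is then immediate. Otherwise the true $\theta$ is interior to $K'$, and $\sqrt N+|\xi|N\le cN$ for large $N$.

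### G.2. The estimate

Put $\zeta_i=\sqrt{\xi_iN}\,(\hat\varphi_i-\varphi_\theta(x_i))$. By the delta method, the $\zeta_i$ converge to independent standard normal variables. By injectivity on the compact set $K'$, the estimate $\hat\theta$ is consistent.

Expanding the first-order condition of the least squares problem gives
$$V_N:=\sqrt N(\hat\theta-\theta)=I_\xi^{-1}\sum_i\sqrt{\xi_i}\,g(x_i)\zeta_i+o_P(1).$$
Hence $V_N\Rightarrow V\sim\mathcal N(0,I_\xi^{-1})$.

Put $D=J^{-1}-I_\xi^{-1}$. Since $0\prec D\prec J^{-1}$, we have $D^{-1}-J\succ0$. The same holds at $\hat\theta$, so step 5 uses a valid probability.

### G.3. The rejection step

Let $\Delta_N$ be the statistic of Lemma C.4 at the true $\theta$, and put $T_N=J^{-1}\Delta_N$. Condition on $V_N=v_N$, for a deterministic sequence $v_N\to v$.

Applying Lemma C.4 at $v_N+e_j$ and at $v_N$ gives $S=\Delta_N-Jv+o_P(1)$. Therefore
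$$\hat T=T_N-v+o_P(1).$$
This holds under $\theta$ and, by contiguity, under $\hat\theta$. Under $\hat\theta$ we have $\hat T\Rightarrow\mathcal N(0,J^{-1})$. By a Gaussian integral, the overall acceptance probability converges to $\alpha=(\det J\,\det D)^{1/2}$.

Let $r_N(v_N,Z)$ be the density, with respect to $P_\eta^N$, of the absolutely continuous part of the conditional law of the output. It equals the likelihood ratio, times the probability of accepting $Z$, divided by the overall acceptance probability. Under $P^N_\eta$, it is thus $r(v,T_N)+o_P(1)$, where
$$r(v,t)=\frac1\alpha\exp\Big(v^TJt-\tfrac12v^TJv-\tfrac12(t-v)^T(D^{-1}-J)(t-v)\Big)=\frac{\mathsf n_D(t-v)}{\mathsf n_{J^{-1}}(t)} .$$
Here $\mathsf n_\Sigma$ is the density of $\mathcal N(0,\Sigma)$. Because $D+I_\xi^{-1}=J^{-1}$,
$$\mathbb E\,r(V,t)=1\qquad\text{for every }t. \tag{5}$$

### G.4. Putting it together

Let $Z\sim P_\eta^N$ be independent of $V_N$. For any $M>0$, the total variation error equals
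$$\mathbb E_Z\big(1-\mathbb E_{V_N}r_N(V_N,Z)\big)_+\le\mathbb E_Z\big(1-\mathbb E_{V_N}\min\{r_N(V_N,Z),M\}\big)_+ .$$

Section G.3 applies to every convergent sequence $v_N$, and $V_N$ is tight. So replacing $r_N(V_N,Z)$ by $r(V_N,T_N)$ changes the right side by $o(1)$.

The functions $t\mapsto\mathbb E\min\{r(V_N,t),M\}$ converge locally uniformly to the continuous function $R_M(t)=\mathbb E\min\{r(V,t),M\}$. Also $T_N\Rightarrow T\sim\mathcal N(0,J^{-1})$. The limit superior of the error is therefore at most $\mathbb E(1-R_M(T))_+$.

By (5) and monotone convergence, this bound tends to zero as $M\to\infty$. ∎
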